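# Unrolled Douglas–Rachford Layers Are Rate-Optimal Gradient Estimators for Smoothly Distributed Conic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver layer is trained by differentiating $K$ solver iterations, although the goal is a low expected cost of exact decisions. The exact solution of a linear program has zero derivative in the cost almost everywhere, so convergence of Jacobians cannot justify this practice. We justify it statistically for Douglas–Rachford splitting (DRS) with safeguarded feedback, on instances with bounded primal–dual solutions.

For every constraint matrix and closed convex cone, Gaussian noise in the cost and right-hand side makes the mean distance from the last iterate to the solution set $O(1/K)$. The constant is polynomial in the dimension and in the ratio of solution norm to noise. With fixed parameters, the expected time to reach residual $\epsilon$ is at most such a polynomial times $\log^2(1/\epsilon)$.

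Now let the feature law be Lipschitz, the predictor smooth and of full rank in the features, and the controller's memory fading. Then differentiating $K\asymp N^{1/3}$ steps on $N$ samples estimates the gradient of the exact decision risk with mean squared error $O(N^{-2/3})$. This holds for any cone when both the cost and the right-hand side vary, and for a fixed polytope when only the cost varies. No estimator has a better rate over this class, even on a two-variable linear program.

## 1 Introduction

In decision-focused learning, a model predicts the data of an optimization problem and is scored by the resulting decision [1, 2]. Gradients usually come from differentiating the optimality conditions [3, 4] or from unrolling a solver. Unrolling is commonly analyzed as an approximation to the first method.

We study the residual-controlled DRS layer of Liu and Hu [5] for conic linear programs (CLPs). Its controller adjusts a relaxation parameter and an objective drive. For actions confined to an envelope of order $k^{-p}$ with $p>1$, they bound the terminal fixed-point residual by $O(K^{-1/2}+K^{1-p})$. Two questions remain. How close is the returned decision to an optimal one? And what does the backpropagated gradient estimate?

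Neither has a useful answer one instance at a time. Near a tie between two vertices, DRS stays far from the solution for arbitrarily long. Away from ties, the exact solution is locally constant in the cost. The expected decision cost can still have a nonzero gradient, but that gradient is carried by the jumps of the solution map, which exact differentiation never sees.

We show that truncation spreads these jumps out at the statistically correct scale. The starting point is a feature of the transition in [5]: the problem data and the objective drive enter as an additive input to one fixed monotone system. We can therefore integrate by parts in the data, without using the curvature of the cone.

Our contributions concern instances with bounded primal–dual solutions. None assumes nondegeneracy, strict complementarity or an error bound.

- **Decisions.** Under Gaussian noise in the cost and right-hand side, every safeguarded rollout has mean decision error $O(1/K)$, uniformly over matrices and cones. Plain DRS has expected iteration count polynomial in the dimension, the ratio of solution norm to noise, and $\log(1/\epsilon)$ (Theorem 5.2).
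- **Jacobians.** For safeguarded controllers with fading memory, the integrated squared Jacobian is $O(K)$, although its pointwise value can have order $K^2$ (Theorem 5.3).
- **Gradients.** For such controllers, Lipschitz feature laws and full-rank predictors, the unrolled gradient is consistent for the gradient of the exact decision risk. It attains the minimax rate $N^{-2/3}$ when all data vary, or when the feasible set is a fixed polytope (Theorems 5.4 and 5.5).

## 2 Related Work

### 2.1 Differentiating through solvers

Bolte, Pauwels and Vaiter [6] prove convergence of unrolled derivatives for nonsmooth iterations, including DRS, under a contraction condition. Scieur et al. [7] give rates for quadratics. In both works the limit is the derivative of the solution of a single instance.

For linear programs that derivative is uninformative. Remedies include quadratic regularization [2], convex surrogates [1] and random perturbation [8]. The closest work in aim is that of Huang and Gupta [9], whose finite-difference surrogates approximate the expected decision loss with vanishing error. These methods modify the problem or the loss. We analyze the truncated solver as it is.

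Moving a derivative onto a density is the standard device used in [8]. Kernel estimators for sensitivities of discontinuous payoffs are known in simulation [10]. Our lower bound is the classical one for estimating a density at a point [11]. What is new is the pair of bias and variance bounds for the solver.

### 2.2 Complexity of splitting methods

Davis and Yin [12] give tight worst-case residual rates for DRS and show that its iterates can converge arbitrarily slowly in Hilbert space. Local linear convergence for conic programs is known under regularity conditions [13]. Global bounds for first-order methods on linear programs involve condition measures of the data or of the matrix [14, 15].

Xiong [16] proves a polynomial bound with high probability for a restarted primal–dual method on linear programs with random matrices. Cortild and Cartis [17] study random quadratic perturbations of objectives. Theorem 5.2 is a smoothed bound in the sense of Spielman and Teng [18]. It holds in expectation, for an arbitrary matrix and cone, and without restarts.

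Two older ideas enter the proofs. The minors of the Jacobian of a monotone map are locally integrable [19], and Lemma A.3 is a Gaussian version of this for orders one and two. The proof of Theorem 5.3 starts from a passivity inequality in the sense of Willems [20].

## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the DRS solver layer

Consider
$$\min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K,$$
where $A$ has full row rank and $\mathcal K\subseteq\mathbb R^n$ is a closed convex cone. Put $\mathcal A=\{x:Ax=b\}$ and $L=\ker A$. Let $\Pi$ be the orthogonal projection onto $L$, and $\Pi^\perp=I-\Pi$. Starting from $z^0=u^0=0$, the layer of [5] computes
$$
\begin{aligned}
x^{k+1}&=\operatorname{Proj}_{\mathcal A}(z^k-u^k-\beta_kc),&
\bar x^{k+1}&=\alpha_kx^{k+1}+(1-\alpha_k)z^k,\\
z^{k+1}&=\operatorname{Proj}_{\mathcal K}(\bar x^{k+1}+u^k),&
u^{k+1}&=u^k+\bar x^{k+1}-z^{k+1},
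\end{aligned}
$$
and returns $z^K$. Here $c$ is the vector that enters the transition. Any cost normalization counts as part of the upstream model.

Fix a base action $\alpha\in(0,2)$, $\beta>0$ and constants $\delta\ge0$, $p>1$. An action sequence is *safeguarded* if $\alpha_k\in(0,2)$ and
$$|\alpha_k-\alpha|+|\beta_k/\beta-1|\le\delta_k:=\delta(k+1)^{-p}.$$
This includes the enveloped controller of [5]. The case $\delta=0$ is plain relaxed DRS.

Define
$$G(v)=\Pi^\perp\operatorname{Proj}_{\mathcal K}v+\Pi(v-\operatorname{Proj}_{\mathcal K}v),\qquad h=A^\dagger b-\beta\Pi c .$$
The state $v^k=z^k+u^k$ satisfies $z^k=\operatorname{Proj}_{\mathcal K}v^k$ and $v^{k+1}=v^k+\alpha_k(x^{k+1}-z^k)$. Since $\operatorname{Proj}_{\mathcal A}y=A^\dagger b+\Pi y$, this becomes
$$v^{k+1}=v^k-\alpha_k\big(G(v^k)-h\big)+\alpha_k(\beta_k/\beta-1)\Pi h.\tag{1}$$
The base step is $T_hv=v-\alpha(G(v)-h)$.

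Let $V(h)=G^{-1}(h)$. By Moreau's decomposition, $V(h)$ consists of the vectors $x^\star-\beta s^\star$, where $x^\star$ is feasible and $s^\star$ is a complementary dual-feasible slack. Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. The compact set $\Omega_R=G(\mathbb B_R)$ describes the instances that have such a pair with $\|x^\star\|^2+\beta^2\|s^\star\|^2\le R^2$.

With $s^k=-u^k/\beta$, the residual of the base step is a KKT residual:
$$\|G(v^k)-h\|^2=\operatorname{dist}(z^k,\mathcal A)^2+\beta^2\min_\lambda\|A^\top\lambda+s^k-c\|^2.$$

### 3.2 Problem statement

Let $(b,c)$ be an affine function of an input $w$ in an open set $\mathcal O\subseteq\mathbb R^{n'}$, so that $h=h_0+Bw$. Write $U=\operatorname{range}B$. We assume throughout that $U\supseteq L$ and that $h_0+B\mathcal O\subseteq\Omega_R$. The optimal decision $x^\star(w)$ is then unique for almost every $w$ (Appendix A.6). Our rates apply in two settings.

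- **(S1) All data vary.** The cone is arbitrary and $U=\mathbb R^n$.
- **(S2) Only the cost varies.** The cone is polyhedral, $b$ is fixed, $\mathcal A\cap\mathcal K$ is nonempty and bounded, and $U=L$.

A sample consists of features $q\in\mathbb R^d$ and a realized cost $y\in\mathbb R^n$. A predictor supplies $w=\Phi(\theta,q)$. The *exact decision risk* is
$$\mathcal R(\theta)=\mathbb E\,\big\langle y,\ x^\star(\Phi(\theta,q))\big\rangle .$$
The task is to estimate $\nabla\mathcal R(\theta_0)$ from $N$ independent samples.

Fix a compact set $Q\subset\mathbb R^d$ and $H>0$. Let $\mathcal P$ be the class of laws such that $\|y\|\le1$, the features have a density $\pi\le H$ vanishing outside $Q$, and $m(q)=\pi(q)\,\mathbb E[y\mid q]$ is $H$-Lipschitz on $\mathbb R^d$.

**Assumption 3.1 (Full-rank predictor).** The map $\Phi$ is $C^2$ near $\{\theta_0\}\times Q$. For every $q\in Q$, we have $\Phi(\theta_0,q)\in\mathcal O$, and the Jacobian $\mathrm D_q\Phi(\theta_0,q)$ is surjective.

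Some condition of this kind is needed, since a predictor that ignores $q$ can have a discontinuous risk.

## 4 Methodology

### 4.1 The unrolled gradient estimator

The estimator is the ordinary minibatch gradient
$$\hat g_{K,N}=\frac1N\sum_{i=1}^N\nabla_\theta\big\langle y_i,\ z^K(\Phi(\theta,q_i))\big\rangle\Big|_{\theta=\theta_0}.$$
The derivative passes through all $K$ steps and through the controller. Under our assumptions it exists almost surely. For layers built from semialgebraic or, more generally, definable Lipschitz operations, backpropagation returns it almost everywhere [21].

### 4.2 Controllers with fading memory

The forward bounds hold for all safeguarded actions. The backward bound also needs the controller not to amplify perturbations by itself.

**Assumption 4.1 (Fading memory).** The actions are safeguarded functions of $w\in\mathcal O$. There are $\Lambda\ge0$ and weights $\mu_{kj}\ge0$ with $\sum_{j\le k}\mu_{kj}\le1$ such that
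$$|\alpha_k(w)-\alpha_k(w')|+|\beta_k(w)-\beta_k(w')|\le\Lambda\delta_k\Big(\|w-w'\|+\sum_{j\le k}\mu_{kj}\|v^j(w)-v^j(w')\|\Big).$$
The controller may change with $K$, provided that $(\alpha,\beta,\delta,p,\Lambda)$ do not.

Safeguarded open-loop schedules satisfy this with $\Lambda=0$. It also holds for enveloped Lipschitz recurrent controllers whose memory, including the previous action, is updated by a uniform contraction.

## 5 Theoretical Analysis

We first treat the base step, then controlled rollouts, and finally gradients. Proofs are in Appendix A.

### 5.1 Decisions on perturbed instances

In this subsection, $h$ is Gaussian on $h_0+U$, with arbitrary mean and variance $\sigma^2>0$ in every direction of $U$. In (S1), this results from $b=A(x_0+\sigma\zeta')$ and $c=c_0+\sigma\zeta''/\beta$ with independent standard Gaussian vectors $\zeta',\zeta''$. In (S1), put
$$\Gamma=1+\frac{n^{3/2}R}{\sigma}+\frac{nR^2}{\sigma^2}.$$
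In (S2), $\Gamma\ge1$ denotes a suitable constant depending on $A,b,\mathcal K,R,\sigma,\alpha,\delta,p$. In the next two statements, $C$ depends only on $(\alpha,\delta,p)$.

Let $\bar R=R(1+2\sum_k\delta_k)$. For $h\in\Omega_R$, let $\mathcal D_h$ be the closed ball of radius $\bar R$ about the least-norm point of $V(h)$. Every safeguarded trajectory stays in $\mathcal D_h$ (Lemma A.2).

**Proposition 5.1 (Tail of the contraction time).** Assume (S1) or (S2). For every $\rho>0$ and integer $\ell\ge1$, there is an event $\mathcal E(\rho,\ell)$ of probability at most $C\Gamma/\ell$ with the following property. For all $h\in\Omega_R\setminus\mathcal E(\rho,\ell)$ and all $v\in\mathcal D_h$,
$$\operatorname{dist}(v,V(h))\le\rho\quad\Longrightarrow\quad\operatorname{dist}(T_h^\ell v,V(h))\le\rho/4.$$

In (S1), the proof shows that the nonlinear trajectory nearly solves a linear equation whose matrix is a smoothed Jacobian of the solution map. The contraction time is linear in the symmetric part of this matrix and quadratic in its skew part. Integration by parts controls exactly these two moments.

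The exceptional event does not depend on the starting point, which lets us handle feedback. Let $\operatorname{err}_K(h)$ be the supremum of $\operatorname{dist}(v^K,V(h))$ over all safeguarded action sequences. Since projections are nonexpansive, it bounds the distance from $z^K$ to the optimal set.

**Theorem 5.2 (Mean decision error and expected depth).** Assume (S1) or (S2).

1. For every $K\ge1$,
$$\mathbb E\big[\operatorname{err}_K(h)\,\mathbf 1_{\Omega_R}(h)\big]\le \frac{CR\,\Gamma}{K}.$$
2. Let $\delta=0$ and $0<\epsilon\le R/2$. The first index $K_\epsilon$ with $\|G(v^k)-h\|\le\epsilon$ satisfies
$$\mathbb E\big[K_\epsilon\,\mathbf 1_{\Omega_R}(h)\big]\le C\,\Gamma\log^2(R/\epsilon).$$

In (S1), these bounds involve no property of $A$ or $\mathcal K$ other than the dimension and the solution bound $R$. They cover second-order, semidefinite and exponential cone programs.

### 5.2 Growth of the Jacobian

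**Theorem 5.3 (Linear growth in mean square).** Let the cone be arbitrary and let Assumption 4.1 hold. Then $z^K$ is Lipschitz on $\mathcal O$. For every compact $\mathcal C\subset\mathcal O$, there is a constant $C$ independent of $K$ such that
$$\int_{\mathcal C}\|\mathrm Dz^K(w)\|_F^2\,dw\le CK.$$
If $\delta=0$, then every Lipschitz weight $\psi\ge0$ with compact support in $\mathcal O$ satisfies
$$\int\psi\,\|\mathrm Dz^K\|_F^2\le4\alpha RK\int\|B\nabla\psi\| .$$

### 5.3 Optimal gradient estimation

**Theorem 5.4 (Main result).** Let Assumptions 3.1 and 4.1 hold in the setup of Section 3.2. For every law in $\mathcal P$, the risk $\mathcal R$ is $C^1$ near $\theta_0$. There are a sequence $\epsilon_K\to0$ and a constant $C$, independent of $K$, $N$ and the law, such that
$$\big\|\mathbb E\hat g_{K,N}-\nabla\mathcal R(\theta_0)\big\|\le\epsilon_K,\qquad
\mathbb E\big\|\hat g_{K,N}-\nabla\mathcal R(\theta_0)\big\|^2\le\epsilon_K^2+\frac{CK}N.$$
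Under (S1) or (S2), we have $\epsilon_K\le C/K$. In these settings the depth $K=\lceil N^{1/3}\rceil$ gives
$$\sup_{\mathcal P}\ \mathbb E\big\|\hat g_{K,N}-\nabla\mathcal R(\theta_0)\big\|^2=O(N^{-2/3}).$$

**Theorem 5.5 (Matching lower bound).** Let $H\ge3$. In each of (S1) and (S2), there are a two-variable linear program, a set $Q$ and a predictor satisfying Assumption 3.1 such that every estimator $\hat g$ based on $N$ samples obeys
$$\sup_{\mathcal P}\ \mathbb E\,\big|\hat g-\nabla\mathcal R(\theta_0)\big|^2\ge\frac{N^{-2/3}}{288}.$$

The lower bound allows unlimited computation. Exact solvers, regularization and surrogate losses therefore cannot improve the rate over this class.

## 6 A Worked Example

Take $\mathcal K=\mathbb R^2_+$, the constraint $x_1+x_2=b>0$, the cost $c=(w,0)$, and $\alpha=\beta=1$, $\delta=0$. While $v^k$ is nonnegative, (1) moves it at constant velocity. Hence
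$$z^K=\tfrac12(b-Kw,\ b+Kw)\qquad\text{for }|w|\le b/K.$$
The exact decision is $(b,0)$ for $w<0$ and $(0,b)$ for $w>0$. This strip alone contributes order $1/K$ to the mean error and order $K$ to the integrated squared Jacobian. So the orders in Theorem 5.2(1) and Theorem 5.3 are attained.

Now let $b=1$, $w=\theta+q$ and $y=(1,0)$. Then $\mathcal R'(0)=-\pi(0)$, while differentiating the exact solution returns zero almost surely. The strip contributes
$$-\frac K{2N}\,\#\{i:|q_i|<1/K\}$$
to $\hat g_{K,N}$. Up to sign, this is a kernel density estimate with bandwidth $1/K$.

The example also shows why an error bound does not give Proposition 5.1. A bound $\operatorname{dist}(v,V(h))\le\chi\|G(v)-h\|$ yields a contraction time of order $\chi^2$. Here $\chi$ is at least of order $1/|w|$, so that argument gives a tail no better than $\ell^{-1/2}$.

## 7 Conclusion and Limitation

Under the stated assumptions, a truncated DRS layer is a statistically rate-optimal way to differentiate the exact decision risk, with depth acting as an inverse bandwidth.

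The rank condition requires at least as many features as input coordinates, so it excludes the decision-focused experiment of [5]. For a nonpolyhedral cone with fixed $b$, we prove consistency but no rate. Controllers without an envelope are not covered. The constants in Theorem 5.4 are not claimed to be polynomial in the dimension, and optimality refers to the Lipschitz class $\mathcal P$. We report no experiments.

## A Proofs and Auxiliary Results

Write $\kappa=\alpha(2-\alpha)$ and $M=2\bar R$. Constants $C$ may change from line to line. We use three classical facts.

- For a continuous map $F$ and a nonempty compact convex set $\mathcal S$, some $x\in\mathcal S$ satisfies $\langle F(x),v-x\rangle\ge0$ for all $v\in\mathcal S$ [22].
- The distance to a nonempty polyhedron is at most a constant times the constraint violation. The constant depends only on the coefficient matrix [23].
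- The iterates of an averaged map on $\mathbb R^n$ converge to a fixed point if one exists [24].

### A.1 The driven system

**Lemma A.1.** Write $v=z+u$ and $v'=z'+u'$, where $z,z'$ are the projections onto $\mathcal K$. Then
$$\langle G(v)-G(v'),v-v'\rangle=\|G(v)-G(v')\|^2+|\langle z,u'\rangle|+|\langle z',u\rangle|.\tag{2}$$
Thus $G$ is firmly nonexpansive, and $I-tG$ is averaged for $t\in(0,2)$. If $v^\star\in V(h)$, $e=v-v^\star$ and $r=G(v)-h$, then
$$\|r\|^2\le\langle r,e\rangle,\qquad\|T_hv-v^\star\|^2\le\|e\|^2-\kappa\langle r,e\rangle.\tag{3}$$

*Proof.* We have $G(v)-G(v')=\Pi^\perp(z-z')+\Pi(u-u')$. Its inner product with $v-v'$ equals its squared norm plus $\langle z-z',u-u'\rangle$. The vectors $u,u'$ lie in the polar cone $\mathcal K^\circ$, and $\langle z,u\rangle=\langle z',u'\rangle=0$. This gives (2). Expanding $\|e-\alpha r\|^2$ gives (3). ∎

By (1), a controlled step is $v^{k+1}=T_hv^k+\varepsilon_k$, where
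$$\varepsilon_k=(\alpha-\alpha_k)(G(v^k)-h)+\alpha_k(\beta_k/\beta-1)\Pi h.\tag{4}$$

**Lemma A.2.** Let $h\in\Omega_R$. Then $\mathcal D_h\subseteq\mathbb B_M$, and $\mathcal D_h$ is invariant under $T_h$ and under projection onto $V(h)$. Every safeguarded trajectory stays in $\mathcal D_h$ and satisfies
$$\|v^{k+\ell}-T_h^\ell v^k\|\le2\bar R\sum_{j=k}^{k+\ell-1}\delta_j.\tag{5}$$

*Proof.* The set $V(h)$ is the fixed-point set of $T_h$, so it is closed and convex. Its least-norm point $v^\circ$ has norm at most $R$. Both maps are nonexpansive and fix $v^\circ$, which gives the first claims.

Since $G(0)=0$, we have $\|h\|\le R$. By (1) and nonexpansiveness of $I-\alpha_kG$,
$$\|v^{k+1}-v^\circ\|\le\|v^k-v^\circ\|+2R\delta_k.$$
Hence $v^k\in\mathcal D_h$, and (4) gives $\|\varepsilon_k\|\le2\bar R\delta_k$. Nonexpansiveness of $T_h$ now gives (5). ∎

### A.2 Auxiliary facts on monotone maps

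**Lemma A.3 (Two moments).** Let $F:\mathbb R^n\to\mathbb B_M$ be Lipschitz and monotone. Write $\mathrm DF=S=P+W$, with $P$ symmetric and $W$ skew. If $h=\bar h+\sigma\zeta$ with $\zeta$ standard Gaussian, then
$$\mathbb E\operatorname{tr}S\le\sqrt n\,M/\sigma,\qquad\mathbb E\|W\|_F^2\le5nM^2/\sigma^2.$$

*Proof.* Mollification preserves the hypotheses, and the mollified Jacobians converge boundedly almost everywhere. So we may take $F$ smooth with bounded derivatives. Monotonicity gives $P\succeq0$.

Gaussian integration by parts reads $\mathbb E\operatorname{div}X=\sigma^{-1}\mathbb E\langle\zeta,X\rangle$. The choice $X=F$ gives the first bound. The choice $X=\|\zeta\|F$ gives
$$\mathbb E\big[\|\zeta\|\operatorname{tr}S\big]=\sigma^{-1}\,\mathbb E\big\langle\|\zeta\|\zeta-\zeta/\|\zeta\|,\ F\big\rangle\le(n+1)M/\sigma.$$

Finally take $X=(\operatorname{tr}S)F-SF$. Second derivatives cancel in its divergence, so
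$$\operatorname{div}X=(\operatorname{tr}S)^2-\operatorname{tr}(S^2)=(\operatorname{tr}P)^2-\|P\|_F^2+\|W\|_F^2\ge\|W\|_F^2.$$
Since $0\preceq P\preceq(\operatorname{tr}S)I$, we also have $\|X\|\le M(\operatorname{tr}S+\|W\|_F)$. Young's inequality then yields
$$\mathbb E\|W\|_F^2\le\frac{(n+1)M^2}{\sigma^2}+\frac{nM^2}{2\sigma^2}+\frac12\mathbb E\|W\|_F^2.$$
Rearrange and use $3n+2\le5n$. ∎

We next build a bounded, everywhere defined version of the solution map. For $h'\in\mathbb R^n$, consider the points $x\in\mathbb B_M$ such that
$$\langle G(x)-h',v-x\rangle\ge0\qquad\text{for all }v\in\mathbb B_M.$$
They form a nonempty compact set with closed graph in $h'$, so there is a Borel selection $f(h')$. Adding the inequalities for two values of $h'$ shows that $f$ is monotone. Monotonicity of $G$ also gives
$$\langle G(v)-h',\ v-f(h')\rangle\ge0\qquad(v\in\mathbb B_M,\ h'\in\mathbb R^n).\tag{6}$$

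For $\tau>0$, let $\xi$ be uniform on the sphere of radius $\tau$, and put
$$S_\tau(h)=\frac n{\tau^2}\,\mathbb E_\xi\big[f(h+\xi)\,\xi^\top\big].$$
By the divergence theorem, this bounded function is the distributional Jacobian of the average of $f$ over balls of radius $\tau$. That average is Lipschitz, monotone and bounded by $M$. Hence Lemma A.3 applies to $S_\tau$, and its symmetric part is positive semidefinite almost everywhere.

The next lemma is the key step. It approximates the error by a fixed linear function of the residual, with a remainder controlled by the dissipation in (3).

**Lemma A.4 (Adjoint linearization).** Let $v^\star\in V(h)\cap\mathbb B_M$, $S=S_\tau(h)$ and $a=\operatorname{tr}S$. There is a vector $\bar\phi$ with $\|\bar\phi\|\le3\tau a$ such that, for all $v\in\mathbb B_M$, the vectors $e=v-v^\star$ and $r=G(v)-h$ satisfy
$$\|e+S^\top r\|\le\frac n\tau\langle r,\ e-\bar\phi\rangle+2\tau a.$$

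*Proof.* All expectations are over $\xi$. Recall that $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\tau^2I/n$. Put $\phi(\xi)=f(h+\xi)-v^\star$ and $\bar\phi=\mathbb E\phi$. By (6) at $v^\star$ and at $v$, both
$$\eta_0(\xi)=\langle\xi,\phi(\xi)\rangle\quad\text{and}\quad\eta_1(\xi)=\langle r-\xi,\ e-\phi(\xi)\rangle$$
are nonnegative. Direct computation gives
$$\mathbb E\eta_0=\frac{\tau^2a}n,\qquad\mathbb E\eta_1=\langle r,e-\bar\phi\rangle+\frac{\tau^2a}n,\qquad\mathbb E\big[(\eta_0-\eta_1)\xi\big]=\frac{\tau^2}n(e+S^\top r).$$
The last vector has norm at most $\tau(\mathbb E\eta_0+\mathbb E\eta_1)$. This is the claimed inequality.

To bound $\bar\phi$, average $\langle\xi-\xi',\phi(\xi)-\phi(\xi')\rangle\ge0$ over an independent copy $\xi'$. This gives
$$\langle\xi,\bar\phi\rangle\le\eta_0(\xi)+\tau^2a/n.$$
If $\bar\phi\ne0$, multiply by $1+\langle\xi,\bar\phi\rangle/(\tau\|\bar\phi\|)$, which lies in $[0,2]$ and has mean one. Taking expectations gives $\tau\|\bar\phi\|/n\le3\tau^2a/n$. ∎

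### A.3 Proof of Proposition 5.1

**Setting (S1).** Choose $\tau=64n\rho/(\kappa\ell)$. Write $S=S_\tau(h)=P+W$ and $a=\operatorname{tr}S$. Let $\mathcal E(\rho,\ell)$ be the event
$$141\,na+16\|W\|_F^2>\kappa\ell/32,$$
together with the null set on which $P\succeq0$ fails. By Lemma A.3 and Markov's inequality, its probability is at most $C\Gamma/\ell$.

Fix $h\in\Omega_R$ outside this event, and $v\in\mathcal D_h$ within distance $\rho$ of $V(h)$. Let $v^\star$ be the projection of $v$ onto $V(h)$. Put $e_k=T_h^kv-v^\star$ and $r_k=G(T_h^kv)-h$. By Lemma A.2, $v^\star$ and all the iterates lie in $\mathbb B_M$.

By (3), $\|e_k\|$ is nonincreasing and at most $\rho$. Using also $e_{k+1}=e_k-\alpha r_k$ and $1/\alpha\le2/\kappa$, we get
$$\sum_{k<\ell}\|r_k\|^2\le\sum_{k<\ell}\langle r_k,e_k\rangle\le\frac{\rho^2}\kappa,\qquad\Big\|\sum_{k<\ell}r_k\Big\|\le\frac{4\rho}\kappa.\tag{7}$$

Since $S^\top=P-W$,
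$$\|e_k\|^2=\langle e_k,e_k+S^\top r_k\rangle-\langle e_k,Pr_k\rangle+\langle e_k,Wr_k\rangle.$$
We sum each term over $k<\ell$.

- By Lemma A.4 and (7), the first sum is at most
$$\rho\Big(\frac{n\rho^2}{\kappa\tau}+\frac{12na\rho}\kappa+2\ell\tau a\Big).$$
- Since $P\succeq0$, we have $-2\alpha\langle e_k,Pr_k\rangle\le\langle e_{k+1},Pe_{k+1}\rangle-\langle e_k,Pe_k\rangle$. The second sum therefore telescopes to at most $a\rho^2/(2\alpha)\le a\rho^2/\kappa$.
- By Cauchy–Schwarz and (7), the third sum is at most $\rho^2\|W\|_F\sqrt{\ell/\kappa}$.

The left sides sum to at least $\ell\|e_\ell\|^2$. Divide by $\ell\rho^2$, substitute $\tau$, and use $x\le\frac1{64}+16x^2$ for the third sum. We obtain
$$\frac{\|e_\ell\|^2}{\rho^2}\le\frac1{32}+\frac{141\,na+16\|W\|_F^2}{\kappa\ell}\le\frac1{16}.$$

**Setting (S2).** In this part, constants may depend on everything on which $\Gamma$ depends, but not on $h$.

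Let $t=t(h)$ be the minimum of $1$ and of $|\langle h,x-x'\rangle|$ over distinct vertices $x,x'$ of $\mathcal X=\mathcal A\cap\mathcal K$. Each $x-x'$ is a nonzero vector of $L$, so $\mathbb P(t\le s)\le Cs$ for all $s>0$.

Suppose $t>0$. The optimal decision maximizes $\langle h,\cdot\rangle$ on $\mathcal X$, so it is a unique vertex $z^\star$. Expanding $x\in\mathcal X$ as a convex combination of vertices gives
$$t\,\|x-z^\star\|\le\operatorname{diam}(\mathcal X)\,\langle h,z^\star-x\rangle.\tag{8}$$

Take $v=z+u\in\mathcal D_h$, and let $v^\star=z^\star+u^\star$ be its projection onto $V(h)$. Define $e,r$ as in Lemma A.1, and put $\Delta=\langle r,e\rangle\le\bar R^2$. We claim that
$$t\,\|e\|^2\le C\Delta.\tag{9}$$

*Dual part.* We have $V(h)=z^\star+\mathcal U$, where
$$\mathcal U=\{u'\in\mathcal K^\circ:\ \Pi u'=\Pi h,\ \langle z^\star,u'\rangle=0\}.$$
By (2), $u$ violates these constraints by at most $\|r\|+\Delta\le C\sqrt\Delta$. There are finitely many vertices $z^\star$, so Hoffman's bound gives $\operatorname{dist}(u,\mathcal U)\le C\sqrt\Delta$.

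The set $\mathcal U$ lies in a translate of $L^\perp$, and $\Pi^\perp(z-z^\star)=\Pi^\perp r$. Hence
$$u^\star=\operatorname{Proj}_{\mathcal U}(u+z-z^\star)=\operatorname{Proj}_{\mathcal U}(u+\Pi^\perp r),$$
and so $\|u-u^\star\|\le\operatorname{dist}(u,\mathcal U)+\|r\|\le C\sqrt\Delta$.

*Primal part.* The cone has finitely many faces, and disjoint polyhedra are at positive distance. So there is $\vartheta>0$ such that every face at distance less than $\vartheta$ from $\mathcal A$ meets $\mathcal A$. If $\|r\|\ge\vartheta$, then $\Delta\ge\vartheta^2$ and (9) is immediate.

Otherwise consider the face $\mathcal K\cap u^\perp$. It contains $z$, and $\operatorname{dist}(z,\mathcal A)\le\|r\|$. Hoffman's bound gives $\tilde z\in\mathcal X$ with $\langle u,\tilde z\rangle=0$ and $\|\tilde z-z\|\le C\|r\|$. Together with the dual part, this gives
$$\|e-(\tilde z-z^\star)\|\le C\sqrt\Delta.\tag{10}$$
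Now $\tilde z-z^\star\in L$, $\Pi h=\Pi(u-r)$ and $\langle u,z^\star\rangle\le0$. Using (10) and $\|r\|\le\sqrt\Delta$,
$$\langle h,z^\star-\tilde z\rangle=\langle u,z^\star\rangle+\langle r,\tilde z-z^\star\rangle\le C\Delta.$$
By (8) and boundedness of $\mathcal X$, we get $t\|\tilde z-z^\star\|^2\le C\Delta$. With (10), this proves (9).

By (3) and (9), each base step multiplies the squared distance to $V(h)$ by at most $e^{-t/C}$. We may therefore take $\mathcal E(\rho,\ell)=\{t\le3C/\ell\}$, which has probability $O(1/\ell)$. ∎

### A.4 Proof of Theorem 5.2

We may assume that the constant in Proposition 5.1 is at least one. The function $\operatorname{err}_K$ is measurable, because it is a supremum of lower semicontinuous functions. Put $\rho_j=2^{-j}\bar R$.

**Part 1.** Let $j_*=\lceil\log_2K\rceil$. For $0\le j<j_*$, define
$$\tilde\ell_j=\min\Big\{\frac K{4(j+1)^2},\ \frac{2^{-j}(K/2)^p}{8(1+\delta)}\Big\},\qquad\ell_j=\lfloor\tilde\ell_j\rfloor.$$
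Since $\sum_j\ell_j<K/2$, we can place consecutive windows of lengths $\ell_0,\ell_1,\dots$ in the second half of the rollout, with the last one ending at step $K$. By (5), the controller displaces the endpoint of window $j$ by at most $\rho_j/4$ relative to base steps.

Let $\mathcal E_j=\mathcal E(\rho_j,\ell_j)$ if $\ell_j\ge1$, and let $\mathcal E_j$ be the whole space otherwise. In both cases $\mathbb P(\mathcal E_j)\le2C\Gamma/\tilde\ell_j$.

The distance to $V(h)$ is at most $\rho_0$ when the first window starts. If $h\notin\mathcal E_j$, window $j$ takes a distance at most $\rho_j$ to a distance at most $\rho_{j+1}$. In every case, window $j$ increases the distance by at most $\rho_j/4$. So if $j$ is the first index with $h\in\mathcal E_j$, the final distance is at most $\rho_j+\sum_{i\ge j}\rho_i/4\le\frac32\rho_j$. On $\Omega_R$ we therefore have
$$\operatorname{err}_K(h)\le\rho_{j_*}+\frac32\sum_{j<j_*}\rho_j\mathbf 1_{\mathcal E_j}(h).$$
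The expectation of the right side is at most
$$\frac{\bar R}K+C\bar R\,\Gamma\Big(\frac1K\sum_{j\ge0}2^{-j}(j+1)^2+\frac{j_*}{K^p}\Big).$$
Since $p>1$, this is at most $CR\Gamma/K$.

**Part 2.** Here $\bar R=R$. By (3), $K_\epsilon\le\bar\ell:=R^2/(\kappa\epsilon^2)$ on $\Omega_R$. Let $\nu_j$ count the indices $k<K_\epsilon$ with $\operatorname{dist}(v^k,V(h))\in(\rho_{j+1},\rho_j]$.

The distance is nonincreasing, so $\nu_j\le\ell$ outside $\mathcal E(\rho_j,\ell)$. Hence
$$\mathbb E[\nu_j\mathbf 1_{\Omega_R}]\le1+\sum_{1\le\ell\le\bar\ell}\frac{C\Gamma}\ell\le C\Gamma\log(R/\epsilon).$$
The residual is at most the distance, so only indices $j\le\log_2(R/\epsilon)$ contribute to $K_\epsilon=\sum_j\nu_j$. Summing over them proves the claim. ∎

### A.5 Proof of Theorem 5.3

Formula (4), Lemma A.2 and Assumption 4.1 give
$$\|\varepsilon_k(w)-\varepsilon_k(w')\|\le C\delta_k\Big(\|w-w'\|+\|v^k(w)-v^k(w')\|+\sum_{j\le k}\mu_{kj}\|v^j(w)-v^j(w')\|\Big).\tag{11}$$
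By induction, $v^k$, $z^k$ and $\varepsilon_k$ are Lipschitz on $\mathcal O$. At almost every point they are all differentiable. Write $J_k=\mathrm Dv^k$, so that $J_0=0$ and $\|\mathrm Dz^K\|_F\le\|J_K\|_F$.

We have $v^{k+1}-\alpha h-\varepsilon_k=(I-\alpha G)v^k$, and $I-\alpha G$ is nonexpansive. Taking difference quotients in each coordinate gives
$$\|J_{k+1}-\alpha B-\mathrm D\varepsilon_k\|_F\le\|J_k\|_F.\tag{12}$$
Squaring and dropping a nonnegative term,
$$\|J_{k+1}\|_F^2\le\|J_k\|_F^2+2\alpha\langle B,J_{k+1}\rangle_F+2\langle\mathrm D\varepsilon_k,J_{k+1}\rangle_F.$$

The middle term is a divergence: $\langle B,J_{k+1}\rangle_F=\operatorname{div}(B^\top v^{k+1})$. Let $\psi\ge0$ be Lipschitz with compact support in $\mathcal O$, and put $\|J\|_\psi^2=\int\psi\|J\|_F^2$. Integration by parts and $\|v^{k+1}\|\le M$ give
$$\|J_{k+1}\|_\psi^2\le\|J_k\|_\psi^2+2\alpha M\int\|B\nabla\psi\|+2\|\mathrm D\varepsilon_k\|_\psi\|J_{k+1}\|_\psi.\tag{13}$$
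If $\delta=0$, then $\varepsilon_k=0$ and $M=2R$. Summing (13) gives the explicit bound.

In general, put $Z_k=1+\max_{j\le k}\|J_j\|_\psi^2$. By (11) and Minkowski's inequality, $\|\mathrm D\varepsilon_k\|_\psi\le C\delta_k\sqrt{Z_k}$. Then (12) gives $\|J_{k+1}\|_\psi\le C\sqrt{Z_k}$. Substituting in (13),
$$Z_{k+1}\le(1+C\delta_k)Z_k+C.$$
Since $\sum_k\delta_k<\infty$, we obtain $Z_K\le CK$. Choose $\psi\ge1$ on $\mathcal C$ to finish. ∎

### A.6 Proof of Theorem 5.4

**Step 1: the decisions converge in $L^1$.** For fixed $b$, the $L$-components of optimal decisions are subgradients, at $\Pi h$, of the support function of the feasible set restricted to $L$. A convex function has at most one subgradient outside a null set, and a feasible point is determined by its $L$-component. Since $U\supseteq L$, Fubini's theorem shows that $x^\star(w)$ is unique almost everywhere.

Fix $h\in\Omega_R$. The continuous functions $v\mapsto\operatorname{dist}(T_h^kv,V(h))$ decrease pointwise to zero. By Dini's theorem, they converge uniformly on $\mathcal D_h$. Applying (5) to the second half of the rollout gives $\operatorname{err}_K(h)\to0$. Also $\operatorname{err}_K\le\bar R$. For every compact $\mathcal C\subset\mathcal O$, dominated convergence now gives
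$$\int_{\mathcal C}\|z^K-x^\star\|\,dw\le\tilde\epsilon_K:=\int_{\mathcal C}\operatorname{err}_K(h_0+Bw)\,dw\longrightarrow0.\tag{14}$$

The image of Lebesgue measure on $\mathcal C$ has a bounded, compactly supported density on $h_0+U$. It is therefore at most a constant times a Gaussian measure. Under (S1) or (S2), Theorem 5.2 gives $\tilde\epsilon_K\le C/K$.

**Step 2: from inputs to features.** Near each point of $Q$, complete $\Phi(\theta_0,\cdot)$ by $d-n'$ linear coordinates to a map with invertible derivative. On a small ball, the completed map is injective with Jacobian determinant bounded away from zero, uniformly for $\theta$ near $\theta_0$.

Cover $Q$ by finitely many such balls and change variables. This gives an open ball $\Theta\ni\theta_0$ and a compact $\mathcal C\subset\mathcal O$ such that
$$\int_Q\varphi(\Phi(\theta,q))\,dq\le C\int_{\mathcal C}\varphi(w)\,dw\tag{15}$$
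for all $\theta\in\Theta$ and all Borel $\varphi\ge0$.

**Step 3: the bias.** Let $\mathcal R_K(\theta)=\int\langle m(q),z^K(\Phi(\theta,q))\rangle\,dq$. By (15), the Lipschitz map $z^K$ is differentiable at $\Phi(\theta,q)$ for almost every $q\in Q$. Dominated convergence lets us differentiate under the integral, so $\mathbb E\hat g_{K,N}=\nabla\mathcal R_K(\theta_0)$.

The vector field $X_i=(\mathrm D_q\Phi)^\dagger\partial_{\theta_i}\Phi$ is $C^1$ near $Q$. At almost every $q\in Q$ it satisfies
$$\partial_{\theta_i}(z^K\circ\Phi)=\mathrm D_q(z^K\circ\Phi)\,X_i.$$
Since $m$ is Lipschitz and vanishes outside $Q$, integration by parts gives
$$\partial_i\mathcal R_K(\theta)=-\int_Q\big\langle\mathrm Dm\,X_i+m\operatorname{div}X_i,\ z^K(\Phi(\theta,q))\big\rangle\,dq.\tag{16}$$
After shrinking $\Theta$, the first factor is bounded uniformly over $\Theta$ and $\mathcal P$. It is continuous in $\theta$, so $\mathcal R_K$ is $C^1$.

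Let $g_i(\theta)$ be the right side of (16) with $x^\star$ in place of $z^K$. By (14) and (15),
$$\sup_{\theta\in\Theta}\Big(|\mathcal R_K(\theta)-\mathcal R(\theta)|+\|\nabla\mathcal R_K(\theta)-g(\theta)\|\Big)\le C\tilde\epsilon_K=:\epsilon_K.$$
The functions and their gradients thus converge uniformly. Hence $\mathcal R$ is $C^1$ with $\nabla\mathcal R=g$, and the bias is at most $\epsilon_K$.

**Step 4: the variance.** Using $\|y\|\le1$, $\pi\le H$, (15) and Theorem 5.3,
$$\mathbb E\|\hat g_{K,1}\|^2\le C\int_Q\|\mathrm Dz^K(\Phi(\theta_0,q))\|_F^2\,dq\le CK.$$
The samples are independent, so $\hat g_{K,N}$ has total variance at most $CK/N$. Adding the squared bias completes the proof. ∎

### A.7 Proof of Theorem 5.5

For (S2), use the program of Section 6 with $b=1$, $w=\theta+q$ and $y=(1,0)$. Take $\theta_0=0$, $Q=[-1,1]$, $\mathcal O=(-2,2)$ and $R=1+2\beta$. Assumption 3.1 holds, and $\mathcal R'(0)=-\pi(0)$.

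Let $\eta=N^{-1/3}/6$, and define
$$\pi_0(q)=(1-|q|)_+,\qquad\pi_1(q)=\pi_0(q)+\eta\,\pi_0(q/\eta)-\eta\,\pi_0(q/\eta-2).$$
The perturbation has integral zero and is supported on $[-\eta,3\eta]$, where $\pi_0\ge\frac12$. Both functions are therefore densities on $Q$. Both are bounded by $2$ and $2$-Lipschitz, and their target gradients $g_0,g_1$ differ by $\eta$.

The $\chi^2$-divergence of $\pi_1$ from $\pi_0$ is at most $8\eta^3/3$. So the Kullback–Leibler divergence between the $N$-sample laws $\mathbb P_1$ and $\mathbb P_0$ is at most $1/81$. By Pinsker's inequality, their total variation distance is less than $\frac12$. Every estimator therefore satisfies
$$\max_{i=0,1}\mathbb E_i(\hat g-g_i)^2\ge\frac12\int\big[(\hat g-g_0)^2+(\hat g-g_1)^2\big]\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\eta^2}8=\frac{N^{-2/3}}{288}.$$

For (S1), add an independent feature $q_2$ with density $\pi_0$. Take $w=(\theta+q_1,q_2)\in(-2,2)^2$, $c=(w_1,0)$, $b=3+w_2$, $Q=[-1,1]^2$ and $R=5+2\beta$. Both joint laws belong to $\mathcal P$ when $H\ge3$. Their divergence is unchanged and the target gradients are multiplied by three, so the same bound holds. ∎
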